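\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{properties}{Properties}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Rm}{R^{\mathrm{mse}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Reverse Water-Filling for All Stable Vectors and Stationary Stable Processes, to Within a Constant Gap per Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate-distortion function of a symmetric $\alpha$-stable source under a strength constraint is known for scalars, for independent components and for isotropic vectors. We treat arbitrary dependence. To every $\alpha$-stable vector, $0<\alpha\le2$, we attach a matrix that equals the covariance when $\alpha=2$ and transforms like one under invertible linear maps. We prove that reverse water-filling on its eigenvalues gives the information rate-distortion function to within a gap per component that depends on $\alpha$ alone. This holds in every dimension and at every distortion, under componentwise strength and under squared error. For squared error the gap is at most $1.5$ bits when $\alpha=1$, and it vanishes as $\alpha\to2$. We deduce that every stationary $\alpha$-stable process has a power spectrum. The spectrum obeys the usual rule under finite impulse response filters, and Kolmogorov's formula applied to it is accurate to within the same gap per sample. The measure of the set on which it is positive is exactly the rate-distortion dimension of the process.
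\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ince} the work of Kolmogorov~\cite{kolmogorov} and Shannon~\cite{shannon}, the lossy compression of Gaussian sources has been understood for every form of dependence. One diagonalizes the covariance matrix, or passes to the power spectrum, and allocates the distortion by reverse water-filling~\cite{cover}.

For heavy-tailed data, the generalized central limit theorem replaces the Gaussian laws by the $\alpha$-stable ones~\cite{st}. Fahs and Abou-Faycal~\cite{fahs} introduced the \emph{strength} as a substitute for the standard deviation of such variables, and Verd\'u~\cite{verdu} used it as a distortion measure for the Cauchy source. Ezzeddine, Fahs and Abou-Faycal~\cite{efa} then found the rate-distortion function of every symmetric stable scalar. They also solved two vector cases: independent components, where a reverse water-filling appears, and isotropic sub-Gaussian vectors. Subsequent work has considered the information bottleneck for stable variables~\cite{park} and the reconstruction alphabet under a Cauchy fidelity~\cite{alphabet}.

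These two vector models are very special. For $\alpha<2$, the dependence in a stable vector is described by an arbitrary finite measure on the sphere, called its spectral measure. There is no covariance matrix, and in general no linear transform makes the components independent. This leads to two questions. Is there nevertheless a single matrix that governs the compression of a stable vector and of all its invertible linear images? Is there a spectrum that governs the compression of a stable process? To be of use for processes, an answer to the first question must have an error per component that stays bounded as the dimension $d$ grows. Natural choices of the matrix miss by order $\log d$ (see Remark~\ref{rem:logd}).

We answer both questions affirmatively. Our contributions are the following.
\begin{itemize}
\item First, we define the \emph{stable covariance} $\Sigma_X$ of an $\alpha$-stable vector $X$ as the unique fixed point of a contraction built from Fisher information. When $X$ is not confined to a hyperplane, its entropy differs from that of $\mathcal N(0,\Sigma_X)$ by at most $2/\alpha-1$ bits per component.
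\item Second, we show that reverse water-filling on $\Sigma_X$ gives the information rate-distortion function to within a constant per component. The constant depends neither on the dimension, nor on the spectral measure, nor on the distortion. The distortion may be squared error or the componentwise strength of~\cite{efa}.
\item Third, we construct a power spectrum for every stationary stable process, with no linear representation or ergodicity assumed. Kolmogorov's formula then holds to within a constant per sample. The rule for finite impulse response filters and the formula for the rate-distortion dimension hold exactly. Geiger and Koch~\cite{gk} proved the dimension formula for Gaussian processes.
\end{itemize}

The closest earlier results that we know of rest on convexity. Milman~\cite{milman} showed that a convex body behaves in Minkowski sums like an ellipsoid, up to a factor $C^d$ in volume. Bobkov and Madiman~\cite{bm1,bm2} obtained entropic counterparts for log-concave and certain convex measures. The Gaussian that they compare with has the same maximal density, a choice that fails for stable laws. Gavalakis, Kontoyiannis and Madiman~\cite{gkm} deduce closeness to a Gaussian from near-minimal entropy growth under addition, in a fixed dimension and under a second moment condition.

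Our proof borrows two ideas from the entropic central limit theorem: Hermite expansions of the score~\cite{brown}, and variance bounds obtained by deleting one summand~\cite{abbn,mb}. It shows that a Fisher information matrix that varies slowly with the scale is nearly a projection, a principle similar in spirit to Hochman's inverse theorem~\cite{hochman}. Defining a scatter matrix by a fixed-point equation is familiar from robust statistics~\cite{tyler}.

Section~\ref{sc:pre} collects the definitions and Section~\ref{sc:cov} introduces the stable covariance. Section~\ref{sc:rd} states the rate-distortion results, and Section~\ref{sc:con} concludes. Auxiliary facts are in Appendix~\ref{app:prop} and the proofs are in Appendix~\ref{app:proofs}.

{\bf\em Notations:} Logarithms are natural and $\log^+x=\max\{\log x,0\}$. The symbols $\preceq$ and $\prec$ refer to the positive semidefinite order, and $\Id$ is the identity matrix. We write $N_K$ for a centered Gaussian vector with covariance $K$, independent of everything else, and $N=N_{\Id}$. The binary entropy function is $H_2$.

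\section{Preliminaries}
\label{sc:pre}

\subsection{Stable Vectors and Processes}
\begin{definition}
Let $0<\alpha\le2$. A random vector $X\in\R^d$ is \emph{$\alpha$-stable} if, for every $n$, the sum of $n$ independent copies of $X$ has the law of $n^{1/\alpha}X$ up to a translation. It is \emph{full} if it is not confined to an affine hyperplane. A process is $\alpha$-stable if all of its finite blocks are.
\end{definition}

No symmetry is assumed. We use the following standard facts~\cite{st,sato}. Affine images of $X$ are $\alpha$-stable. The vector $X$ is infinitely divisible, and its convolution power of order $t>0$ is a translate of the law of $t^{1/\alpha}X$. We have $\E\|X\|^p<\infty$ for $0<p<\alpha$. If $X$ is full, it has a bounded continuous density.

Our bounds involve the constants
\begin{equation}
\kappa=\frac{\alpha}{4-\alpha},\qquad
a_\alpha=\Big(\frac2\alpha-1\Big)\log2,\qquad
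b_\alpha=\frac{H_2(\max\{\kappa,1/2\})}{2\kappa},\qquad
c_\alpha=\frac{\log2}{2\kappa}.
\label{eq:const}
\end{equation}
Both $a_\alpha$ and $b_\alpha$ tend to $a_2=b_2=0$ as $\alpha\to2$.

\subsection{The Strength of a Random Variable}
Let $f_\alpha$ be the density on $\R$ with characteristic function $e^{-|\omega|^\alpha/\alpha}$, and let $h_\alpha$ be its differential entropy.

\begin{definition}[\cite{fahs}]
The \emph{strength} of a real random variable $E$ is
\[
s_\alpha(E)=\inf\{s>0:\ -\E\log f_\alpha(E/s)\le h_\alpha\}.
\]
\end{definition}

The density $f_\alpha$ is a scale mixture of centered Gaussians, so it decreases strictly in $|x|$. We define $x_\alpha>0$ and $r_\alpha$ by
\[
-\log f_\alpha(x_\alpha)=h_\alpha,\qquad r_\alpha=h_\alpha+\log\Big(f_\alpha(0)+\frac1{2x_\alpha}\Big).
\]
For example, $x_2=1$, $x_1=\sqrt3$ and $r_1=\log(4+2\pi/\sqrt3)$.

\subsection{Fisher Information}
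Let $X$ be any random vector and let $K\succ0$. Then $Y=X+N_K$ has a smooth positive density $p$. Its score and Fisher information matrix are
\[
\varphi_Y=-\nabla\log p(Y)=K^{-1}\,\E[N_K\mid Y],\qquad J(Y)=\E[\varphi_Y\varphi_Y\tp].
\]
They require no moment of $X$, and $0\prec J(Y)\preceq K^{-1}$.

\section{A Covariance Matrix for Stable Vectors}
\label{sc:cov}

For $K\succ0$, let
\[
M_X(K)=J(X+N_K)^{-1}-K .
\]
If $X$ is Gaussian, this is its covariance for every $K$. In general, one may read $M_X(K)$ as the covariance that $X$ appears to have at resolution $K$. We look for the resolution that equals the apparent covariance. Recall that the positive definite matrices are complete in Thompson's metric~\cite{thompson},
\[
\delta(K,K')=\log\min\{s\ge1:\ s^{-1}K'\preceq K\preceq sK'\}.
\]

\begin{theorem}[Stable covariance]
\label{th:cov}
Let $X$ be a full $\alpha$-stable vector in $\R^d$. Then $M_X$ maps the positive definite matrices into themselves, and
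\[
\delta\big(M_X(K),M_X(K')\big)\le(1-\kappa)\,\delta(K,K').
\]
Consequently there is exactly one $\Sigma_X\succ0$ with $M_X(\Sigma_X)=\Sigma_X$, and the iterates of $M_X$ converge to it from any starting point.
\end{theorem}

Equivalently, $\Sigma_X$ is the only covariance $K$ for which the best estimate of $N_K$ from $X+N_K$ has error covariance $K/2$. If $X$ is not full, we write $X=m+LX_0$ with $L$ injective and $X_0$ full, and set $\Sigma_X=L\Sigma_{X_0}L\tp$. For a constant vector we set $\Sigma_X=0$.

\begin{properties}
\label{pr:cov}
Let $X$ and $X'$ be $\alpha$-stable vectors, $T$ a matrix and $m$ a constant vector.
\begin{enumerate}
\item If $\alpha=2$, then $\Sigma_X$ is the covariance of $X$.
\item $\Sigma_{TX+m}\succeq T\Sigma_XT\tp$, with equality if $T$ is injective.
\item If $X$ and $X'$ are independent, then $\Sigma_{(X,X')}$ is block diagonal with blocks $\Sigma_X$ and $\Sigma_{X'}$.
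\item Let $k_i\ge1$ be the eigenvalues of $\Sigma_{TX}$ relative to $T\Sigma_XT\tp$, on their common range. Then
\[
\prod_i\frac{(1+k_i^\kappa)^2}{4k_i^\kappa}\le2^{\dim\ker T}.
\]
\end{enumerate}
\end{properties}

For independent symmetric components, $\Sigma_X$ is therefore a constant multiple of the diagonal matrix of squared strengths. For an isotropic vector it is a multiple of $\Id$. The next theorem shows that $\Sigma_X$ carries information-theoretic meaning for every spectral measure.

\begin{theorem}[Comparison with a Gaussian]
\label{th:gauss}
Let $X$ be a full $\alpha$-stable vector in $\R^d$, and let $G\sim\mathcal N(0,\Sigma_X)$ be independent of $X$. Then
\begin{equation}
|h(X)-h(G)|\le a_\alpha d,\qquad I(X;X+G)\le c_\alpha d,\qquad I(G;X+G)\le c_\alpha d.
\label{eq:gauss}
\end{equation}
Moreover, for every input $V$ independent of $(X,G)$, each of $I(V;V+X)$ and $I(V;V+G)$ is at most the other plus $c_\alpha d$.
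\end{theorem}

\begin{remark}
The sum of the two mutual informations in~\eqref{eq:gauss} is at most $(4/\alpha-1)\,d\log2$. No other Gaussian $G$ improves on this by more than a factor of $4$. Indeed, if $X'$ is an independent copy of $X$, submodularity of entropy under convolution~\cite[Lemma~1]{gkm} gives
\[
2h(X+G)-h(X)-h(G)\ge h(X+X')-h(X)=\frac d\alpha\log2 .
\]
\end{remark}

\begin{remark}
\label{rem:logd}
Fix $\alpha<2$ and let $X$ have characteristic function $e^{-\|\omega\|^\alpha}$. This is a Gaussian vector with a random scale. Its entropy lies between its entropy given that scale and the sum of its marginal entropies, so $h(X)=O(d)$. Its maximal density $(2\pi)^{-d}\int e^{-\|\omega\|^\alpha}d\omega$ has logarithm $(\frac1\alpha-\frac12)\,d\log d+O(d)$. Matching maximal densities therefore misjudges the entropy by order $\log d$ per component.

Second moments of the spectral measure do no better. They coincide for a vector with independent unit-scale components and for $\gamma X$, with $\gamma$ of order $d^{1/\alpha-1/2}$. The entropies of these two vectors again differ by order $\log d$ per component.
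\end{remark}

\section{The Rate-Distortion Function of Dependent Stable Sources}
\label{sc:rd}

\subsection{The Rate-Distortion Problem}
We work throughout with information rate-distortion functions. For $X\in\R^d$ and $D,\Delta>0$, let
\begin{align*}
R_X(D)&=\inf\Big\{I(X;\hat X):\ \frac1d\sum_{j=1}^ds_\alpha(X_j-\hat X_j)\le D\Big\},\\
\Rm_X(\Delta)&=\inf\Big\{I(X;\hat X):\ \frac1d\,\E\|X-\hat X\|^2\le\Delta\Big\}.
\end{align*}
Apart from the factor $1/d$, the first constraint is the one used for independent components in~\cite[Theorem~4]{efa}. The second function is finite even though $X$ may have infinite variance, because only the error is constrained. For a matrix $C\succ0$, let $Q_X(C)$ be the same infimum under the constraint $\E[(X-\hat X)(X-\hat X)\tp]\preceq C$.

For $\Sigma\succeq0$ with eigenvalues $\lambda_1,\dots,\lambda_d$, the reverse water-filling function is
\[
W(\Sigma,\Delta)=\frac12\sum_{i=1}^d\log^+\frac{\lambda_i}{\theta},\qquad\text{where}\quad\frac1d\sum_{i=1}^d\min\{\theta,\lambda_i\}=\Delta,
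\]
and $W(\Sigma,\Delta)=0$ if $\tr\Sigma\le d\Delta$. It equals $\Rm_G(\Delta)$ for $G\sim\mathcal N(0,\Sigma)$~\cite{cover}.

\subsection{The Rate-Distortion Function}

\begin{theorem}[Reverse water-filling for stable vectors]
\label{th:rd}
Let $X$ be any $\alpha$-stable vector in $\R^d$, $0<\alpha\le2$. For all $D,\Delta>0$,
\begin{align}
-(a_\alpha+r_\alpha)\,d&\le R_X(D)-W(\Sigma_X,x_\alpha^2D^2)\le b_\alpha d,\label{eq:str}\\
-a_\alpha d&\le\Rm_X(\Delta)-W(\Sigma_X,\Delta)\le b_\alpha d.\label{eq:mse}
\end{align}
If $X$ is full, then for every $C\succ0$,
\begin{equation}
-a_\alpha d\le Q_X(C)-\frac12\sum_{i=1}^d\log^+\lambda_i(C^{-1}\Sigma_X)\le b_\alpha d.\label{eq:mat}
\end{equation}
\end{theorem}

Since $\Sigma_{TX}=T\Sigma_XT\tp$ for invertible $T$, one matrix serves for all invertible linear weightings of the error at once. For $\alpha=1$, the difference per component lies in $[-1,1.5]$ bits under squared error and in $[-3.94,1.5]$ bits under strength. For $\alpha=1.9$ and squared error it lies in $[-0.06,0.26]$ bits. For $\alpha=2$, \eqref{eq:mse} and~\eqref{eq:mat} are the exact Gaussian formulas.

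\subsection{Extension to Stationary Processes}
Let $\mathbf X=\{X_k\}_{k\in\Z}$ be a real, strictly stationary $\alpha$-stable process, and write $X^n=(X_1,\dots,X_n)$. The limits
\[
R_{\mathbf X}(D)=\lim_n\frac{R_{X^n}(D)}n,\qquad
\Rm_{\mathbf X}(\Delta)=\lim_n\frac{\Rm_{X^n}(\Delta)}n,\qquad
\bar h(\mathbf X)=\lim_n\frac{h(X^n)}n
\]
exist by subadditivity. Here $h(X^n)=-\infty$ if $X^n$ is not full.

Integrals over the frequency $\nu$ are taken on $[-\frac12,\frac12]$. For an integrable $S\ge0$, Kolmogorov's formula is
\[
W(S,\Delta)=\frac12\int\log^+\frac{S(\nu)}\theta\,d\nu,\qquad\text{where}\quad\int\min\{\theta,S(\nu)\}\,d\nu=\Delta,
\]
and $W(S,\Delta)=0$ if $\int S\le\Delta$.

\begin{theorem}[The power spectrum of a stable process]
\label{th:proc}
Let $\mathbf X$ be a stationary $\alpha$-stable process, $0<\alpha\le2$. As $n\to\infty$, the $(j,k)$ entry of the stable covariance of $(X_{-n},\dots,X_n)$ converges to $\int e^{2\pi i(j-k)\nu}\,m_{\mathbf X}(d\nu)$, for a finite positive measure $m_{\mathbf X}$. Let $S_{\mathbf X}$ be the density of the absolutely continuous part of $m_{\mathbf X}$. Then the following hold.
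\begin{enumerate}
\item For all $D,\Delta>0$,
\[
-(a_\alpha+r_\alpha)\le R_{\mathbf X}(D)-W(S_{\mathbf X},x_\alpha^2D^2)\le b_\alpha,\qquad
-a_\alpha\le\Rm_{\mathbf X}(\Delta)-W(S_{\mathbf X},\Delta)\le b_\alpha.
\]
\item The rate-distortion dimension exists and is given by
\[
\lim_{D\to0}\frac{R_{\mathbf X}(D)}{\log(1/D)}=\lim_{\Delta\to0}\frac{2\Rm_{\mathbf X}(\Delta)}{\log(1/\Delta)}=\mathrm{Leb}\{\nu:S_{\mathbf X}(\nu)>0\}.
\]
\item The entropy rate $\bar h(\mathbf X)$ is finite if and only if $\int\log S_{\mathbf X}>-\infty$. In that case it is within $a_\alpha$ of $\frac12\int\log(2\pi eS_{\mathbf X})$.
\item Let $U_k=\sum_{j=0}^\ell g_jX_{k-j}$ and $\hat g(\nu)=\sum_{j=0}^\ell g_je^{-2\pi ij\nu}$. Then $S_{\mathbf U}=|\hat g|^2S_{\mathbf X}$ almost everywhere.
\end{enumerate}
\end{theorem}

For $\alpha=2$, $S_{\mathbf X}$ is the ordinary power spectral density. An i.i.d.\ stable sequence $\{Z_k\}$ has the flat spectrum $\Sigma_{Z_0}$. By part~4, a stationary stable ARMA process, $\sum_jp_jX_{k-j}=\sum_jq_jZ_{k-j}$, has the spectrum $\Sigma_{Z_0}|\hat q|^2/|\hat p|^2$.

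\section{Conclusion}
\label{sc:con}
The dependence in a stable vector is described by infinitely many parameters. We have shown that, to within a constant per component, its compression depends on them only through one matrix. For a stationary process it depends only on one spectral density.

Some gap is unavoidable under squared error, since for $\alpha<2$ a nonconstant source needs a positive rate at every distortion. We do not know the best constants in Theorem~\ref{th:rd}, and additive bounds say little when the rate per component is below the gap. Sharp constants and the low-rate regime remain open.

\appendices

\section{Some Properties of Fisher Information and of the Strength}
\label{app:prop}

The following facts are classical~\cite{stam,zamir,pv}. We indicate why they need no second moment.

\begin{properties}
\label{pr:fi}
Let $Y=X+N_K$, with $X$ arbitrary and $K\succ0$.
\begin{enumerate}
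\item If $V$ is independent of $(X,N_K)$, then
\[
J(Y)-J(Y+V)=\E\big[(\varphi_Y-\varphi_{Y+V})(\varphi_Y-\varphi_{Y+V})\tp\big]\succeq0 .
\]
\item If $T$ is surjective, then $T\tp J(TY)T\preceq J(Y)$. Equivalently, $J(TY)^{-1}\succeq TJ(Y)^{-1}T\tp$. Equality holds if $T$ is invertible.
\item The estimate $\hat X=Y-K\varphi_Y$ satisfies $\E[(X-\hat X)(X-\hat X)\tp]=K-KJ(Y)K$.
\item Suppose that densities on $\R^d$ are uniformly bounded, converge pointwise to a density, and have uniformly bounded moments of some order $p>0$. Then their entropies converge.
\item Suppose $\E\|X\|^p<\infty$ for some $p>0$, and let $s\mapsto K_s\succ0$ be continuous, piecewise linear and nondecreasing. Then $h(X+N_{K_s})$ is locally absolutely continuous, with derivative $\frac12\tr[J(X+N_{K_s})K_s']$.
\end{enumerate}
\end{properties}

\begin{proof}
The formula $\varphi_Y=K^{-1}\E[N_K\mid Y]$ gives $\E[\varphi_Y\mid Y+V]=\varphi_{Y+V}$. After regressing $N_K$ on $TN_K$, it also gives $\E[\varphi_Y\mid TY]=T\tp\varphi_{TY}$. These identities prove 1) and 2). For 3), note that $X-\hat X=\E[N_K\mid Y]-N_K$.

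For 4), use bounded convergence on a ball. Outside it, the bound $|q\log q|\le c_\epsilon q^{1-\epsilon}$ and H\"older's inequality make the contribution uniformly small.

Item 5) is de Bruijn's identity, which is standard for bounded $X$. Apply its integrated form to $X_r=X1_{\{\|X\|\le r\}}$ and let $r\to\infty$. The densities $p_r$ of $X_r+N_K$ and their gradients converge pointwise, so the entropies converge by 4). If $n_K$ is the density of $N_K$, then
\[
\|\nabla p_r(y)\|^2/p_r(y)\le\E\big[\|K^{-1}(y-X_r)\|^2\,n_K(y-X_r)\big].
\]
The right side converges pointwise, and it has the same integral as its limit. Generalized dominated convergence gives $J(X_r+N_K)\to J(X+N_K)$. The bound $J\preceq K^{-1}$ then allows passage to the limit in the integral over $s$.
\end{proof}

\begin{properties}
\label{pr:str}
Let $E$ be a real random variable.
\begin{enumerate}
\item $s_\alpha(E)\le\sqrt{\E[E^2]}/x_\alpha$.
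\item Let $q>0$ and let $Z$ be an integer nearest to $E/(2q)$. Then $H(Z)\le h_\alpha+\log\big(f_\alpha(0)+s_\alpha(E)/(2q)\big)$.
\end{enumerate}
\end{properties}

\begin{proof}
The function $u\mapsto f_\alpha(\sqrt u)$ is a mixture of exponentials, hence log-convex. Jensen's inequality gives $-\E\log f_\alpha(E/s)\le-\log f_\alpha(\sqrt{\E[E^2]}/s)$, which proves 1).

For 2), take $s>s_\alpha(E)$ and put $t=q/s$. Let $w_0=f_\alpha(0)$ and $w_k=f_\alpha((2|k|-1)t)$ for $k\ne0$, so that $w_Z\ge f_\alpha(E/s)$. By Poisson summation,
\[
\sum_{k\ne0}w_k=\frac1{2t}\sum_{m\in\Z}(-1)^me^{-|\pi m/t|^\alpha/\alpha}\le\frac1{2t},
\]
because the terms alternate in sign and decrease in $|m|$. Hence
\[
H(Z)\le-\E\log w_Z+\log\sum_kw_k\le h_\alpha+\log\Big(f_\alpha(0)+\frac s{2q}\Big).
\]
Let $s$ decrease to $s_\alpha(E)$.
\end{proof}

\section{Proofs of Theorems 1--4 and of Properties 1}
\label{app:proofs}

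For a full $\alpha$-stable vector $X$ and $s>0$, we write
\[
A(s)=J(X/\sqrt s+N)=s\,J(X+\sqrt sN),\qquad\cI_X(K)=I(X;X+N_K).
\]

\subsection{Proof of Theorem~\ref{th:cov}}

The following matrix inequality is the source of all the dimension-free bounds.

\begin{lemma}
\label{lem:key}
The function $A$ is locally Lipschitz, and $0\prec A(s)\prec\Id$. Wherever $A$ is differentiable,
\begin{equation}
sA'(s)\succeq\kappa\,\big(A(s)-A(s)^2\big).
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
For $s_1<s_2$, stability shows that $X/\sqrt{s_1}$ is distributed as $X/\sqrt{s_2}$ plus an independent vector. By Property~\ref{pr:fi}-1, $A(s)$ is nondecreasing and $A(s)/s$ is nonincreasing. Hence $A$ is locally Lipschitz. Replacing $X$ by $X/\sqrt s$, it suffices to prove the other claims at $s=1$. Write $Y=X+N$, $A=A(1)$ and $A'=A'(1)$.

If $v\tp(\Id-A)v=0$, then $v\tp N$ is a function of $Y$, and so is $v\tp X$. The conditional law of $X$ given $Y$ has a positive density with respect to the law of $X$. Thus $v\tp X$ is constant, and $v=0$ because $X$ is full. This proves $A\prec\Id$.

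Fix $v\in\R^d$, and let $F=v\tp\varphi_Y=v\tp\E[N\mid Y]$ and $\bar F=\E[F\mid N]$. Then $\E F=0$, $\E F^2=v\tp Av$ and $\E[FN]=Av$. In the Hermite expansion $\bar F=\sum_{q\ge1}\bar F_q$, the linear term is therefore $\bar F_1=(Av)\tp N$. By orthogonality,
\begin{equation}
v\tp(A-A^2)v=P_1+P_2,\qquad P_1=\E(F-\bar F)^2,\quad P_2=\sum_{q\ge2}\E\bar F_q^2.
\label{eq:split}
\end{equation}
Here $P_1$ measures the dependence of the score on $X$, and $P_2$ measures its nonlinearity in $N$. We bound $P_1$ by removing a small piece of $X$, and $P_2$ by removing a small piece of $N$.

Write $X=\xi_1+\dots+\xi_n$ with i.i.d.\ summands. Then $X-\xi_i$ is distributed as a translate of $(1-1/n)^{1/\alpha}X$. The variable $F^{(i)}=v\tp\varphi_{Y-\xi_i}$ does not involve $\xi_i$. The Efron--Stein inequality~\cite[Theorem~3.1]{blm} bounds the variance of a function $F$ of independent variables by $\sum_i\E(F-F^{(i)})^2$, for any such $F^{(i)}$. We apply it conditionally on $N$, and then use Property~\ref{pr:fi}-1:
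\[
P_1\le\sum_{i=1}^n\E(F-F^{(i)})^2=n\,v\tp\Big[A\big((1-1/n)^{-2/\alpha}\big)-A(1)\Big]v .
\]
Letting $n\to\infty$ gives
\begin{equation}
P_1\le\frac2\alpha\,v\tp A'v.
\label{eq:p1}
\end{equation}

Next write $N=\sqrt{1-\epsilon}\,N'+\sqrt\epsilon\,N''$, with $N'$ and $N''$ independent standard Gaussians. Let $Y'=X+\sqrt{1-\epsilon}\,N'$ and $F^*=v\tp\varphi_{Y'}$. By Property~\ref{pr:fi}-1,
\[
\E(F-F^*)^2=v\tp\Big[\frac{A(1-\epsilon)}{1-\epsilon}-A(1)\Big]v=\epsilon\,v\tp(A-A')v+o(\epsilon).
\]
The conditional expectation of $F$ given $(N',N'')$ is $\bar F$, while that of $F^*$ is a function of $N'$ alone. Jensen's inequality and Mehler's formula thus give
\[
\E(F-F^*)^2\ge\E\big(\bar F-\E[\bar F\mid N']\big)^2=\sum_{q\ge1}\big(1-(1-\epsilon)^q\big)\E\bar F_q^2\ge\epsilon\,v\tp A^2v+(2\epsilon-\epsilon^2)P_2 .
\]
Dividing by $\epsilon$ and letting $\epsilon\to0$,
\begin{equation}
2P_2\le v\tp(A-A^2)v-v\tp A'v.
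\label{eq:p2}
\end{equation}
Substituting~\eqref{eq:p1} and~\eqref{eq:p2} into~\eqref{eq:split} yields $v\tp(A-A^2)v\le(4/\alpha-1)\,v\tp A'v$. This is~\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cov}]
By Property~\ref{pr:fi}-2, for surjective $T$,
\begin{equation}
M_{TX}(TKT\tp)\succeq TM_X(K)T\tp,\quad\text{with equality if $T$ is invertible.}
\label{eq:equi}
\end{equation}
Now let $K'=K+BB\tp$. Apply the same property to the vector $(X+N_K,N)$, whose two blocks are independent, with $T=[\Id\ \ B]$. This gives $J(X+N_{K'})^{-1}\succeq J(X+N_K)^{-1}+BB\tp$. Hence
\begin{equation}
K\preceq K'\ \Longrightarrow\ M_X(K)\preceq M_X(K').
\label{eq:mono}
\end{equation}

Put $\Psi(s)=A(s)^{-1}-\Id=M_X(s\Id)/s$. By Lemma~\ref{lem:key}, $\Psi\succ0$, and for almost every $s$,
\[
s\Psi'=-A^{-1}(sA')A^{-1}\preceq-\kappa\Psi .
\]
So $s^\kappa\Psi(s)$ is nonincreasing. Applying this to $K^{-1/2}X$ and using~\eqref{eq:equi}, we obtain
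\begin{equation}
0\prec M_X(sK)\preceq s^{1-\kappa}M_X(K)\qquad(K\succ0,\ s\ge1).
\label{eq:sub}
\end{equation}
By~\eqref{eq:mono} and~\eqref{eq:sub}, $K\preceq sK'$ with $s\ge1$ implies $M_X(K)\preceq s^{1-\kappa}M_X(K')$. This is the contraction property, and Banach's fixed point theorem completes the proof.
\end{proof}

\subsection{Two Bounds on Mutual Information}

For an orthonormal basis $e_1,\dots,e_d$, put $u_i(s)=1-e_i\tp A(s)e_i$. Suppose that $\Sigma_X=\Id$. By~\eqref{eq:mono} and~\eqref{eq:sub}, the eigenvalues of $M=M_X(s\Id)$ lie between $1$ and $s^{1-\kappa}$, for every $s>0$. Since $\Id-A(s)=M(M+s\Id)^{-1}$,
\begin{equation}
u_i(s)\ \text{ lies between }\ \frac1{1+s}\ \text{ and }\ \frac1{1+s^\kappa}.
\label{eq:u}
\end{equation}
The second quantity is the larger one for $s>1$ and the smaller one for $s<1$. Direct integration gives
\begin{equation}
\frac12\int_1^\infty\frac1{1+s^\kappa}\,\frac{ds}s=\frac12\int_0^1\frac{s^\kappa}{1+s^\kappa}\,\frac{ds}s=c_\alpha,\qquad
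\frac12\int_\Omega\Big|\frac1{1+s^\kappa}-\frac1{1+s}\Big|\frac{ds}s=a_\alpha,
\label{eq:int}
\end{equation}
where $\Omega$ is either $(0,1)$ or $(1,\infty)$.

\begin{lemma}
\label{lem:info}
Let $X$ be full and $\alpha$-stable. Let $K\succ0$ have orthonormal eigenvectors $e_i$ and eigenvalues $k_i$. Then
\begin{equation}
\cI_X(K)\ge\frac12\sum_{i=1}^d\int_{k_i}^\infty u_i(s)\frac{ds}s,\quad\text{with equality if all the $k_i$ are equal.}
\label{eq:low}
\end{equation}
If in addition $\Sigma_X=\Id$ and $K\preceq L\,\Id$ with $L\ge1$, then, with $\mu=L^{1-\kappa}$,
\begin{align}
J(X+N_K)&\succeq(\mu\Id+K)^{-1},\label{eq:jlow}\\
\cI_X(K)&\le\frac d{2\kappa}\log(1+L^{-\kappa})+\frac12\sum_{i=1}^d\log\frac{1+\mu/k_i}{1+\mu/L}.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
Let $K_s$ have eigenvectors $e_i$ and eigenvalues $\max\{k_i,s\}$. By Property~\ref{pr:fi}-5,
\begin{equation}
-\frac d{ds}\cI_X(K_s)=\frac12\sum_{i:\,k_i<s}\Big(\frac1s-e_i\tp J(X+N_{K_s})e_i\Big).
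\label{eq:path}
\end{equation}
By Property~\ref{pr:fi}-4, $\cI_X(s\Id)=h(X/\sqrt s+N)-h(N)$ tends to $0$ as $s\to\infty$. Since $K_s\succeq s\Id$, we have $J(X+N_{K_s})\preceq A(s)/s$, with equality when $K_s=s\Id$. Integrating~\eqref{eq:path} proves~\eqref{eq:low}.

If $\Sigma_X=\Id$ and $K\preceq L\,\Id$, then $M_X(K)\preceq M_X(L\,\Id)\preceq\mu\Id$, which is~\eqref{eq:jlow}. The same bound applies to $K_s$ for $s\le L$. On that range, each summand of~\eqref{eq:path} is therefore at most $\frac1s-\frac1{\mu+s}$. Integrating up to $L$ bounds $\cI_X(K)-\cI_X(L\,\Id)$ by the sum in~\eqref{eq:up}. Finally, \eqref{eq:u} and the equality case of~\eqref{eq:low} give $\cI_X(L\,\Id)\le\frac d{2\kappa}\log(1+L^{-\kappa})$.
\end{proof}

\subsection{Proof of Properties~\ref{pr:cov}}
\begin{proof}
Translations do not affect $M_X$. For full $X$ and invertible $T$, \eqref{eq:equi} and uniqueness give $\Sigma_{TX}=T\Sigma_XT\tp$. This shows that $\Sigma_X$ is well defined when $X$ is not full, and it proves the equality case of 2). Every linear map is a surjection followed by an injection. We may therefore assume from now on that the vectors are full and that $T$ is surjective.

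In 1) and 3), the stated matrix is a fixed point. For 2), let $K_0=T\Sigma_XT\tp$. By~\eqref{eq:equi}, $M_{TX}(K_0)\succeq K_0$. By~\eqref{eq:mono}, the iterates of $M_{TX}$ starting from $K_0$ increase, and their limit is $\Sigma_{TX}$.

For 4), let $\ell=\dim\ker T$ and $U=TX$. After invertible changes of coordinates, we may assume that $\Sigma_X=\Id$, that $T$ keeps the first $d-\ell$ coordinates, and that $K=\Sigma_U$ is diagonal with entries $k_i\ge1$. We estimate $\cI_U(\Id)-\cI_U(K)$ from both sides.

By Property~\ref{pr:fi}-2, $J(TY)\preceq TJ(Y)T\tp$. Hence the functions $u_i$ of $U$ dominate those of $X$ for $i\le d-\ell$. Also, $\cI_U(\Id)\le\cI_X(\Id)$. With $u_i$ referring to $X$, \eqref{eq:u}--\eqref{eq:low} give
\begin{align*}
\cI_U(\Id)-\cI_U(K)&\le\frac12\sum_{i\le d}\int_1^\infty u_i\,\frac{ds}s-\frac12\sum_{i\le d-\ell}\int_{k_i}^\infty u_i\,\frac{ds}s
\le\ell c_\alpha+\frac12\sum_{i\le d-\ell}\int_1^{k_i}\frac1{1+s^\kappa}\,\frac{ds}s .
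\end{align*}
On the other hand, $U'=K^{-1/2}U$ has stable covariance $\Id$. Applying~\eqref{eq:low} and~\eqref{eq:u} to $U'$,
\[
\cI_U(\Id)-\cI_U(K)=\cI_{U'}(K^{-1})-\cI_{U'}(\Id)\ge\frac12\sum_i\int_{1/k_i}^1\frac1{1+s^\kappa}\,\frac{ds}s=\frac12\sum_i\int_1^{k_i}\frac{s^\kappa}{1+s^\kappa}\,\frac{ds}s .
\]
Comparing the two bounds yields
\[
\frac1{2\kappa}\sum_i\log\frac{(1+k_i^\kappa)^2}{4k_i^\kappa}=\frac12\sum_i\int_1^{k_i}\frac{s^\kappa-1}{s^\kappa+1}\,\frac{ds}s\le\frac{\ell\log2}{2\kappa}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:gauss}}
\begin{proof}
We may assume $\Sigma_X=\Id$. The equality case of~\eqref{eq:low} gives
\[
h(X+\sqrt kN)-h(G+\sqrt kN)=\frac12\sum_i\int_k^\infty\Big(u_i(s)-\frac1{1+s}\Big)\frac{ds}s .
\]
By~\eqref{eq:u} and~\eqref{eq:int}, the range $s>1$ contributes between $0$ and $a_\alpha d$, and the range $s<1$ between $-a_\alpha d$ and $0$. As $k\to0$, the left side tends to $h(X)-h(G)$ by Property~\ref{pr:fi}-4. In the same way,
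\[
I(X;X+G)=\frac12\sum_i\int_1^\infty u_i\,\frac{ds}s\le c_\alpha d,\qquad
I(G;X+G)=h(X+G)-h(X)=\frac12\sum_i\int_0^1(1-u_i)\,\frac{ds}s\le c_\alpha d .
\]
For the last claim, let $Y=V+X+G$. Then
\[
I(V;V+X)=I(V;Y,G)=I(V;Y)+I(V;G\mid Y)\le I(V;V+G)+I(G;V,Y),
\]
and $I(G;V,Y)=I(G;X+G)$. Exchanging the roles of $X$ and $G$ gives the other inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rd}}
\begin{proof}
We start with~\eqref{eq:mat}. It is invariant under invertible linear maps, so we may assume that $\Sigma_X=\Id$ and that $C$ is diagonal with entries $\delta_i$. The Gaussian term is then $\frac12\sum_i\log^+(1/\delta_i)$.

\emph{Converse.} Let $\hat X$ be admissible, and let $K$ be diagonal with entries $k_i$. By data processing and the maximum entropy property of the Gaussian law,
\[
I(X;\hat X)\ge I(X+N_K;\hat X)\ge h(X+N_K)-h(X-\hat X+N_K)\ge\cI_X(K)-\frac12\sum_i\log\Big(1+\frac{\delta_i}{k_i}\Big).
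\]
By~\eqref{eq:u}--\eqref{eq:low}, $\cI_X(K)\ge\frac12\sum_i\log(1+1/k_i)-a_\alpha d$. Therefore
\[
I(X;\hat X)\ge\frac12\sum_i\log\frac{1+k_i}{\delta_i+k_i}-a_\alpha d .
\]
Let $k_i\to0$ when $\delta_i<1$, and $k_i\to\infty$ otherwise.

\emph{Achievability.} Fix $L\ge1$ and put $\mu=L^{1-\kappa}$. Define a diagonal matrix $K\preceq L\,\Id$ by
\[
\frac1{k_i}=\max\Big\{\frac1{\delta_i}-\frac1\mu,\ \frac1L\Big\}.
\]
Let $Y=X+N_K$ and $\hat X=Y-K\varphi_Y$. By Property~\ref{pr:fi}-3 and~\eqref{eq:jlow}, the second moment matrix of the error is at most
\[
K-K(\mu\Id+K)^{-1}K=(\mu^{-1}\Id+K^{-1})^{-1}\preceq C .
\]
The $i$th logarithm in the sum in~\eqref{eq:up} vanishes if $k_i=L$. Otherwise $1+\mu/k_i=\mu/\delta_i$. In both cases it is at most $\log\mu+\log^+(1/\delta_i)$. With $t=L^\kappa$, we obtain
\[
I(X;\hat X)\le\cI_X(K)\le\frac12\sum_i\log^+\frac1{\delta_i}+\frac d{2\kappa}\Big[\log\Big(1+\frac1t\Big)+(1-\kappa)\log t\Big].
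\]
Take $t=\max\{1,\kappa/(1-\kappa)\}$, or let $t\to\infty$ if $\kappa=1$. The bracket becomes $H_2(\max\{\kappa,1/2\})$, which proves~\eqref{eq:mat}.

\emph{Squared error.} Projecting $\hat X$ orthogonally onto the affine hull of the support of $X$ increases neither the error nor the information. We may thus assume that $X$ is full, in a dimension that is at most $d$ and with the same total distortion.

For the upper bound in~\eqref{eq:mse}, apply~\eqref{eq:mat} to the matrix $C$ with the eigenvectors of $\Sigma_X$ and eigenvalues $\min\{\theta,\lambda_i\}$. If $\tr\Sigma_X\le d\Delta$, take $C=\Sigma_X$.

For the lower bound, let $\hat X$ be admissible, and let $C$ be the second moment matrix of its error plus $\epsilon\Id$. The case $\alpha=2$ of~\eqref{eq:mat} identifies the Gaussian term there with $Q_G(C)$, where $G\sim\mathcal N(0,\Sigma_X)$. Hence
\[
I(X;\hat X)\ge Q_G(C)-a_\alpha d\ge W(\Sigma_X,\Delta+\epsilon)-a_\alpha d ,
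\]
and we let $\epsilon\to0$.

\emph{Strength.} Put $q=x_\alpha D$. In view of~\eqref{eq:mse}, it suffices to show that
\[
\Rm_X(q^2)-r_\alpha d\le R_X(D)\le\Rm_X(q^2).
\]
By Property~\ref{pr:str}-1 and the Cauchy--Schwarz inequality, an average squared error of at most $q^2$ implies an average strength of at most $D$. This gives the second inequality.

For the first, let $\hat X$ satisfy the strength constraint, and let $Z_j$ be an integer nearest to $(X_j-\hat X_j)/(2q)$. Every coordinate of $\hat X+2qZ$ is within $q$ of the corresponding coordinate of $X$. Therefore
\[
\Rm_X(q^2)\le I(X;\hat X,Z)\le I(X;\hat X)+\sum_jH(Z_j).
\]
By Property~\ref{pr:str}-2 and concavity of the logarithm, the last sum is at most $r_\alpha d$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:proc}}
We use Szeg\H{o}'s theorem in the following form~\cite[Ch.~2]{simon}. Let $\Gamma_n$ be the $n\times n$ Toeplitz matrix of a finite positive measure whose absolutely continuous part has density $w$. Then $\frac1n\log\det\Gamma_n\to\int\log w\in[-\infty,\infty)$.

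\begin{proof}
\emph{Construction.} For a finite interval $\Lambda\subset\Z$, let $\Sigma_\Lambda$ be the stable covariance of $(X_k)_{k\in\Lambda}$. Let $v$ be a finitely supported real sequence. By Property~\ref{pr:cov}-2, $v\tp\Sigma_\Lambda v$ is nonincreasing as $\Lambda$ grows through the intervals containing the support of $v$. By polarization, the entries of $\Sigma_\Lambda$ converge as $\Lambda\uparrow\Z$. The limit is positive semidefinite, and it is shift invariant by stationarity. Herglotz's theorem provides $m_{\mathbf X}$. We write $S=S_{\mathbf X}$.

\emph{Eigenvalues.} Let $\Sigma_n=\Sigma_{X^n}$, and let $\Gamma_n$ be the Toeplitz matrix of $m_{\mathbf X}$. Then
\begin{equation}
\Sigma_n\succeq\Gamma_n,\qquad\tr(\Sigma_n-\Gamma_n)=o(n).
\label{eq:toep}
\end{equation}
The first claim follows from the monotonicity just noted. For the second, every diagonal entry of $\Sigma_n$ is at most $\Sigma_{X_0}$. Those with index $w<j\le n-w$ are at most the central entry of $\Sigma_{[-w,w]}$, which tends to the diagonal entry of $\Gamma_n$ as $w\to\infty$.

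For $t>0$, \eqref{eq:toep} gives
\[
0\le\log\det(\Id+t\Sigma_n)-\log\det(\Id+t\Gamma_n)\le t\,\tr(\Sigma_n-\Gamma_n)=o(n).
\]
By Szeg\H{o}'s theorem,
\begin{equation}
\frac1n\log\det(\Id+t\Sigma_n)\longrightarrow\int\log(1+tS).
\label{eq:sz}
\end{equation}
The empirical eigenvalue distributions $\pi_n$ of $\Sigma_n$ have bounded means. They are therefore tight, and functions of logarithmic growth are uniformly integrable with respect to them. The integrals of $\log(1+t\lambda)$, $t>0$, determine a law with finite mean, since differentiation in $t$ yields its Stieltjes transform. Hence $\pi_n$ converges weakly to the law of $S(\nu)$ for uniform $\nu$.

\emph{Part 1.} For every $\theta>0$, the integrals of $\min\{\theta,\lambda\}$ and $\log^+(\lambda/\theta)$ against $\pi_n$ converge to the corresponding integrals for $S$. Both are monotone and continuous in $\theta$. If $\Delta<\int S$, the water levels converge, and so $\frac1nW(\Sigma_n,\Delta)\to W(S,\Delta)$. If $\Delta\ge\int S$, then $\limsup_n\frac1nW(\Sigma_n,\Delta)\le\frac12\int\log^+(S/\theta)$ for every $\theta$ with $\int\min\{\theta,S\}<\Delta$. The infimum of these bounds is $0=W(S,\Delta)$. Now apply Theorem~\ref{th:rd} to $X^n$ and divide by $n$.

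\emph{Part 2.} Let $p=\mathrm{Leb}\{S>0\}$. If $p=0$, then $W(S,\cdot)=0$. Otherwise $\Delta/\theta\to p$ as $\Delta\to0$. Moreover, $\log^+(S/\theta)/\log(1/\theta)\to1_{\{S>0\}}$, and this ratio is dominated by $1+\log^+S$ for $\theta\le1/e$. In both cases $2W(S,\Delta)/\log(1/\Delta)\to p$, and part~1 gives the claim.

\emph{Part 3.} By~\eqref{eq:toep} and Szeg\H{o}'s theorem, $\liminf_n\frac1n\log\det\Sigma_n\ge\int\log S$. By~\eqref{eq:sz}, the upper limit is at most $\int\log(S+\epsilon)$ for every $\epsilon>0$. The limit is therefore $\int\log S$. If every $X^n$ is full, the claim follows from Theorem~\ref{th:gauss}. Otherwise $\det\Sigma_n=0$ for large $n$, and both $\bar h(\mathbf X)$ and $\int\log S$ equal $-\infty$.

\emph{Part 4.} We may assume $g\ne0$. Then $U^n=T_n(X_{1-\ell},\dots,X_n)\tp$, where $T_n$ has bounded operator norm and a kernel of dimension $\ell$. Applying Property~\ref{pr:cov}-2 on growing intervals shows that the Fourier coefficients of $m_{\mathbf U}-|\hat g|^2m_{\mathbf X}$ form a positive semidefinite sequence. This measure is thus nonnegative, and
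\begin{equation}
S_{\mathbf U}\ge|\hat g|^2S\quad\text{almost everywhere.}
\label{eq:dom}
\end{equation}

Let $\Sigma_n'=T_n\Sigma_{n+\ell}T_n\tp$. This matrix satisfies~\eqref{eq:toep} with the Toeplitz matrix of $|\hat g|^2m_{\mathbf X}$ in place of $\Gamma_n$. Its eigenvalue distribution therefore converges to the law of $|\hat g|^2S$, while that of $\Sigma_{U^n}$ converges to the law of $S_{\mathbf U}$.

Fix $\epsilon>0$. Each factor in Property~\ref{pr:cov}-4 is at least $1$ and increases strictly with $k_i\ge1$. So the number of relative eigenvalues exceeding $1+\epsilon$ is bounded independently of $n$. Hence $\Sigma_{U^n}\preceq(1+\epsilon)\Sigma_n'+B_n$, with $B_n$ of bounded rank. By Weyl's inequalities, the law of $S_{\mathbf U}$ is stochastically dominated by that of $(1+\epsilon)|\hat g|^2S$. Letting $\epsilon\to0$ gives $\int S_{\mathbf U}\le\int|\hat g|^2S<\infty$, so equality holds almost everywhere in~\eqref{eq:dom}.
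\end{proof}

\end{document}
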